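\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Lower Bounds on the Number of Prescribed Lines
  in Sparse, Multivariate Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparse Phase Retrieval from Prescribed Lines}
\institute{}
\maketitle

\begin{abstract}
  Phase retrieval asks for a signal whose Fourier transform is known in modulus only.
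  Beinert and Rezaei recover $N$ point sources in $\BR^D$
  from $2D-1$ adaptively chosen lines,
  provided that the coefficients have distinct moduli
  and that the projected positions are collision-free.
  We study how many lines are needed if they are prescribed.
  Under these two assumptions, the second one imposed on every line, and for $N \ge 3$,
  we characterize the sets of lines that guarantee recovery
  and prove that the smallest ones have exactly $2D-1$ elements.
  Without the assumptions,
  any $2DN$ lines in general position suffice if the phase is known.
  We show that this classical bound has no phaseless counterpart in high dimensions.
  For every prime $q \ge 17$, $N = q^2$, and $D \ge 14 q$,
  we construct two inequivalent, collision-free $N$-point sets,
  each determined among the $N$-sparse signals by its full Fourier intensity,
  whose intensities agree on at least $DN^2/1000$ lines in general position.
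  The order $DN^2$ is optimal.
  Some restriction on the dimension is necessary,
  since different intensities in the plane agree on only $\mathcal O(N^{4/3})$ lines.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Diffraction experiments record the modulus of a Fourier transform and lose its phase.
In crystallography and astronomy,
the object often consists of finitely many point sources,
which leads to the model
\begin{equation}
  \label{eq:signal}
  \mu = \sum_{n=1}^N c_n \, \delta_{T_n}
\end{equation}
with coefficients $c_n \in \BC \setminus \{0\}$ and distinct positions $T_n \in \BR^D$.
Since there are only finitely many parameters,
one may hope to find them from the Fourier intensity $\abs{\hat\mu}$
on a few lines through the origin.

Beinert and Rezaei \cite{BR23} prove that $2D-1$ lines are enough.
They assume that the moduli $\abs{c_n}$ are distinct,
and they work with lines on which the projected positions are collision-free,
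i.e.\ have pairwise distinct differences.
They use the coordinate axes and $D-1$ adaptively chosen lines,
or three generic lines if $D=2$.
In this paper,
we ask what can be guaranteed for lines that are prescribed independently of the signal.
Can their number be smaller than $2D-1$?
And how many are needed if the two assumptions are dropped,
and the lines are only known to be in general position?

\paragraph{Methodology and Relation to the Literature}

The method in \cite{BR23} combines the univariate theorem of Beinert and Plonka \cite{BP17}
with the sampling strategy in \cite{PW13}.
Projections of collision-free signals are also used in \cite{RCLV13}.
Every line leaves one sign undetermined,
which links the first question to real phase retrieval
and to the complement property of Balan, Casazza, and Edidin \cite{BCE06}.
The correct criterion turns out to be strictly weaker than that property,
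so that the usual counting argument gives no lower bound.
We instead adapt an idea of Grasegger, Legersk\'y, and Schicho \cite{GLS19}
from the theory of flexible graphs.

With known phase,
the second question goes back to R\'enyi \cite{Ren52} and Heppes \cite{Hep56}.
Any $(D-1)N+1$ lines in general position determine an $N$-point set,
see \cite{LS26} for a recent account.
Generic lines can do much better than the worst ones \cite{MPS08}.
Applied to the autocorrelation,
the classical argument shows that $\mathcal O(DN^2)$ lines determine the intensity.
This looks wasteful,
since the autocorrelation depends on only $\mathcal O(DN)$ parameters,
and we know of no earlier example that needs more than $\mathcal O(DN)$ lines.
Our construction starts from the classical fact that
the multisets $A+B$ and $A-B$ have the same differences \cite{RS82}.
We find two fixed sets whose projections take these forms in a great many ways,
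and we select the lines at random.

\paragraph{Contribution}

We prove two lower bounds.
\begin{enumerate}[nosep]
\item For $N \ge 3$,
  we characterize the sets of lines that determine all signals
  with distinct moduli and collision-free projections onto these lines.
  Any $2D-1$ lines in general position have this property,
  and no $2D-2$ lines do.
  The count in \cite{BR23} is thus optimal for prescribed lines.
\item Our main result concerns the number of arbitrary lines in general position
  that are needed to determine the intensity of every $N$-sparse signal.
  For $N \ge 289$ and $D \ge 14\sqrt N$,
  it lies between $DN^2/16000$ and $2DN^2$.
  In this range,
  the loss of the phase costs at least a factor of order $N$,
  and the bound from the autocorrelation is sharp up to a constant.
  The examples are collision-free,
  but their coefficients are equal and their projections have collisions.
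\end{enumerate}
Both lower bounds hold for noise-free data on the entire lines.

\paragraph{Outline}

In \S~\ref{sec:prelim},
we collect some facts about projections and regular polygons.
The sampling problem and the upper bound are stated in \S~\ref{sec:problem}.
Section~\ref{sec:admissible} treats signals with collision-free projections,
and \S~\ref{sec:general} contains the main construction.
In \S~\ref{sec:plane},
we show that the plane behaves differently.
Open cases are discussed in \S~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Projections and Autocorrelations}

A signal of the form \eqref{eq:signal} with at most $N$ components is called \emph{$N$-sparse}.
Its Fourier transform is
$\hat\mu(\omega) = \sum_n c_n \, \e^{-\I\ip{\omega}{T_n}}$.
In \cite{BR23},
the signal is additionally convolved with a known measure
whose Fourier transform has no zeros.
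This multiplies all intensities by the same non-zero factor
and does not affect our results.
Two signals are \emph{equivalent}
if one arises from the other by a global phase factor, a shift,
and possibly a conjugated reflection.
Equivalent signals have the same intensity.

A family $\fT = [T_1, \dots, T_N]$ is \emph{collision-free}
if the $N(N-1)$ differences $T_n - T_k$, $n \ne k$, are pairwise distinct.
The function $\abs{\hat\mu}^2$ is the Fourier transform of the \emph{autocorrelation}
$\sum_{n,k} c_n \bar c_k \, \delta_{T_n - T_k}$.
For an $N$-sparse signal,
this measure has at most $N(N-1)$ atoms outside the origin.
For $N \ge 2$,
equality holds precisely if there are $N$ components with collision-free positions.
This property is therefore shared by all $N$-sparse signals with the same intensity,
and the univariate recovery guarantee can be stated as follows.

\begin{theorem}[Univariate Uniqueness, {\cite[Thm~3.1]{BP17}}]
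  \label{thm:1d}
  Let $\mu$ be a signal on $\BR$ with $N \ge 3$ collision-free positions
  $T_1 < \dots < T_N$ and with $\abs{c_1} \ne \abs{c_N}$.
  Then every $N$-sparse signal on $\BR$ with the same intensity is equivalent to $\mu$.
\end{theorem}

For $\theta \in \BR^D \setminus \{0\}$,
the function $s \mapsto \hat\mu(s\theta)$ is the Fourier transform of the \emph{projection}
$\mu^\theta \coloneqq \sum_n c_n \, \delta_{\ip{\theta}{T_n}}$.

\subsection{Regular Polygons}
\label{sec:polygons}

For odd $q \ge 3$,
let $U \subset \BC$ be the group of $q$th roots of unity.
We identify $\BC$ with $\BR^2$.
The Fourier transform of the regular polygon $\sum_{\alpha \in U} \delta_\alpha$ is then
\begin{equation*}
  f(z) \coloneqq \sum_{\alpha \in U} \e^{-\I \re(\alpha z)},
  \quad z \in \BC.
\end{equation*}
It has the symmetries
\begin{equation}
  \label{eq:sym}
  f(\varepsilon z) = f(z) \quad (\varepsilon \in U),
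  \qquad
  f(\bar z) = f(z),
  \qquad
  f(-z) = \overline{f(z)}.
\end{equation}
The substitution $\beta = \alpha\xi$ gives
a discrete version of the product formula for the Bessel function $J_0$, namely
\begin{equation}
  \label{eq:product}
  f(y) \, f(z)
  = \sum_{\alpha, \beta \in U} \e^{-\I \re(\alpha y + \beta z)}
  = \sum_{\xi \in U} f(y + \xi z).
\end{equation}
If $q$ is prime,
the irreducibility of $1 + x + \dots + x^{q-1}$ over the rationals shows,
for integers $m_\alpha$, that
\begin{equation}
  \label{eq:cyclo}
  \sum_{\alpha \in U} m_\alpha \, \alpha = 0
  \quad\Longrightarrow\quad
  \text{all $m_\alpha$ are equal.}
\end{equation}

\section{The Sampling Problem}
\label{sec:problem}

From now on, $D \ge 2$.
A \emph{sampling set} is a finite, non-empty set $\Theta \subset \BR^D$
of non-zero, pairwise non-parallel vectors.
The data are the values of $\abs{\hat\mu}$
on the union $\BR\Theta$ of the corresponding lines.
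The set is in \emph{general position}
if any $D$ or fewer of its vectors are linearly independent.

Entire lines can always be replaced by the equispaced samples used in \cite{BR23}.
Indeed, for two $N$-sparse signals,
the difference of the squared intensities on a line
is an exponential sum with at most $2N(N-1)+1$ terms.
If $h>0$ and $h \abs{\ip{\theta}{T_n - T_k}} < \pi$ for both signals,
and if the sum vanishes at $hm\theta$ for $m = 0, \dots, 2N(N-1)$,
then it vanishes identically by the invertibility of Vandermonde matrices.

\begin{definition}[Phaseless R\'enyi Number]
  Let $R(D,N)$ be the least $K$ with the following property:
  whenever the intensities of two $N$-sparse signals on $\BR^D$
  agree on $K$ lines in general position,
  they agree everywhere.
\end{definition}

The definition refers to the intensity
because some signals are not determined even by the full data.
A signal that is determined by its full intensity among the $N$-sparse signals
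is also determined by any $R(D,N)$ lines in general position.
The following lemma is the classical argument behind \cite{Ren52,Hep56}.

\begin{lemma}[Covering by Hyperplanes]
  \label{lem:cover}
  Let $\sigma \ne 0$ be $L$-sparse,
  and let $\Theta$ be in general position.
  If $\hat\sigma$ vanishes on $\BR\Theta$,
  then $\abs{\Theta} \le (D-1)(L-1)$.
\end{lemma}

\begin{proof}
  Fix an atom $\tau_0$ of $\sigma$.
  For $\theta \in \Theta$, we have $\sigma^\theta = 0$,
  so $\theta$ is orthogonal to $\tau - \tau_0$ for some other atom $\tau$.
  Thus $\Theta$ is covered by at most $L-1$ hyperplanes through the origin,
  each of which contains at most $D-1$ of its vectors.
  \qed
\end{proof}

Applied to the difference of two signals,
the lemma shows that $(D-1)(2N-1)+1$ lines suffice if the phase is known.
Applied to the difference of their autocorrelations,
it gives
\begin{equation}
  \label{eq:upper}
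  R(D,N) \le 2(D-1)N(N-1) + 1.
\end{equation}

\section{Phase Retrieval with Collision-Free Projections}
\label{sec:admissible}

We first keep the assumptions under which the method in \cite{BR23} operates.
A signal is \emph{$\Theta$-admissible}
if the moduli $\abs{c_n}$ are distinct
and the family $[\ip{\theta}{T_n}]_{n=1}^N$ is collision-free for every $\theta \in \Theta$.

\begin{definition}[Splitting]
  A \emph{splitting} of $\Theta$ is a partition into two non-empty sets
  such that no vector of either set lies in the span of the other.
\end{definition}

\begin{theorem}[Characterization of the Sampling Sets]
  \label{thm:char}
  Let $N \ge 3$.
  If $\Theta$ spans $\BR^D$ and has no splitting,
  then every $\Theta$-admissible signal with $N$ components
  is determined up to equivalence, among all $N$-sparse signals,
  by its intensity on $\BR\Theta$.
  Otherwise,
  there are two inequivalent, $\Theta$-admissible signals with $N$ positive coefficients
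  whose intensities agree on $\BR\Theta$.
\end{theorem}

\begin{proof}
  Let $\Theta$ be spanning and without splitting.
  Let $\mu$ be admissible,
  and let $\mu'$ be $N$-sparse with the same data.
  By Theorem~\ref{thm:1d},
  the projections of $\mu$ and $\mu'$ are equivalent for every $\theta \in \Theta$.
  In particular,
  $\mu'$ has $N$ components, which stay distinct in every projection,
  and we may number them such that $\abs{c_n'} = \abs{c_n}$.
  We shift both signals to achieve $T_1 = T_1' = 0$.
  Since the moduli are distinct,
  each equivalence respects the numbering.
  For every $\theta$,
  we thus obtain a sign $s_\theta$ with
  \begin{equation*}
    \ip{\theta}{T_n'} = s_\theta \, \ip{\theta}{T_n},
    \quad n = 1, \dots, N.
  \end{equation*}
  Moreover,
  $(c_n')$ is a unimodular multiple of $(c_n)$ if $s_\theta = 1$,
  and of $(\bar c_n)$ if $s_\theta = -1$.

  Let $\Theta_\pm \coloneqq \{\theta : s_\theta = \pm 1\}$.
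  Admissibility implies $\ip{\theta}{T_2} \ne 0$ for all $\theta \in \Theta$.
  Hence $T_2' - T_2$ is orthogonal to every vector of $\Theta_+$ and to none of $\Theta_-$,
  and the reverse holds for $T_2' + T_2$.
  If both sets were non-empty,
  they would form a splitting.
  So all signs have a common value $s$.
  Since $\Theta$ spans,
  $T_n' = s T_n$ for all $n$,
  and the signals are equivalent.

  For the converse,
  we find $x, x' \in \BR^D$ with $x' \ne \pm x$ and
  \begin{equation}
    \label{eq:two-vectors}
    \abs{\ip{\theta}{x}} = \abs{\ip{\theta}{x'}} \ne 0,
    \quad \theta \in \Theta.
  \end{equation}
  If $\Theta$ does not span,
  we take $x$ orthogonal to no vector of $\Theta$
  and $x' \coloneqq x + u$ with $0 \ne u \perp \Theta$.
  If $\Theta_1, \Theta_2$ is a splitting,
  then a generic $u \perp \Theta_1$ is orthogonal to no vector of $\Theta_2$,
  and a generic $v \perp \Theta_2$ to no vector of $\Theta_1$.
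  Here we take $x \coloneqq u+v$ and $x' \coloneqq u-v$.
  Now consider
  \begin{equation*}
    \mu \coloneqq \sum_{n=1}^N n \, \delta_{2^n x}
    \quad\text{and}\quad
    \mu' \coloneqq \sum_{n=1}^N n \, \delta_{2^n x'}.
  \end{equation*}
  The powers of two are collision-free,
  so both signals are admissible by \eqref{eq:two-vectors}.
  Their projections are equal or reflections of each other,
  and the coefficients are real.
  The intensities thus agree on $\BR\Theta$.
  An equivalence would force $x' = \pm x$.
  \qed
\end{proof}

The criterion resembles the complement property \cite{BCE06},
which requires one part of every partition to span $\BR^D$
and hence forces $\abs{\Theta} \ge 2D-1$.
It is, however, strictly weaker.
Consider
\begin{equation}
  \label{eq:book}
  \Theta = \{e_1, \dots, e_D, \, e_1 + e_2, \dots, e_1 + e_D\}.
\end{equation}
In a splitting,
two of the vectors $e_1$, $e_d$, $e_1 + e_d$ lie in the same part,
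and then so does the third.
All vectors would thus lie in the part of $e_1$,
so there is no splitting.
For $D \ge 3$,
on the other hand,
neither $\{e_1, e_2, e_1+e_2\}$ nor its complement spans $\BR^D$.

Nevertheless,
the weaker criterion does not allow fewer lines.
For the vectors $e_i - e_j$ associated with the edges of a graph,
splittings are the NAC-colorings in \cite{GLS19}.
As in that paper,
we read off the partition from the behavior of a complex variety at infinity.

\begin{lemma}[Existence of Splittings]
  \label{lem:split}
  Every spanning sampling set with at most $2D-2$ vectors has a splitting.
\end{lemma}

\begin{proof}
  We extend $\ip{\cdot}{\cdot}$ bilinearly to $\BC^D$.
  Fix $\theta_0 \in \Theta$ and $x_0 \in \BR^D$
  such that $a_\theta \coloneqq \ip{\theta}{x_0} \ne 0$ for all $\theta \in \Theta$.
  Let $X$ be the set of all $(x,y) \in \BC^D \times \BC^D$ with
  \begin{equation*}
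    \ip{\theta}{x} \, \ip{\theta}{y} = a_\theta^2
    \quad (\theta \in \Theta)
    \qquad\text{and}\qquad
    \ip{\theta_0}{x} = a_{\theta_0}.
  \end{equation*}
  This variety contains $(x_0,x_0)$
  and is defined by at most $2D-1$ equations in $2D$ unknowns.
  It therefore has positive dimension and is unbounded.
  The equations imply $\ip{\theta_0}{y} = a_{\theta_0}$,
  so $X$ is invariant under the exchange of $x$ and $y$.
  Hence there are $(x_j,y_j) \in X$ with $\norm{x_j} \to \infty$.
  After passing to a subsequence,
  each $\abs{\ip{\theta}{x_j}}$ converges in $[0,\infty]$.

  Let $\Theta_1$ consist of the vectors with a finite limit,
  and $\Theta_2$ of the others.
  We have $\theta_0 \in \Theta_1$,
  and $\Theta_2$ is non-empty because $\Theta$ spans.
  For every $\theta$ in the span of $\Theta_1$,
  the sequence $\ip{\theta}{x_j}$ is bounded,
  so this span misses $\Theta_2$.
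  By the defining equations,
  $\ip{\theta}{y_j} \to 0$ for all $\theta$ in $\Theta_2$
  and hence in its span,
  whereas $\ip{\theta}{y_j}$ stays away from zero for $\theta \in \Theta_1$.
  The span of $\Theta_2$ thus misses $\Theta_1$.
  \qed
\end{proof}

\begin{corollary}[Minimal Number of Prescribed Lines]
  \label{cor:2d-1}
  Let $N \ge 3$.
  A sampling set $\Theta$ that determines all $\Theta$-admissible signals with $N$ components
  has at least $2D-1$ vectors.
  This bound is attained by \eqref{eq:book}
  and by any $2D-1$ vectors in general position.
\end{corollary}

\begin{proof}
  The bound follows from Theorem~\ref{thm:char} and Lemma~\ref{lem:split}.
  In any partition of $2D-1$ vectors in general position,
  one part spans $\BR^D$,
  which rules out a splitting.
  \qed
\end{proof}

Almost all projections of a collision-free family are collision-free \cite[Lem.~3]{BR23}.
The corollary therefore also extends the bivariate result for generic lines
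\cite[Thm~3]{BR23} to every dimension.

\section{Phase Retrieval from Lines in General Position}
\label{sec:general}

We now drop admissibility and show that \eqref{eq:upper} has the correct order
in high dimensions.
Throughout this section,
$q \ge 17$ is prime, $N \coloneqq q^2$, and $D \ge 14q$.
We write
\begin{equation*}
  \BR^D = \BC^{2q} \times \BR^t
  \quad\text{with}\quad
  t \coloneqq D - 4q \ge 10 q,
\end{equation*}
where $\BC^{2q}$ carries the inner product $\re \sum_b w_b \bar x_b$
and has the standard complex basis $e_1, \dots, e_{2q}$.
Each of our signals consists of $q$ regular $q$-gons in orthogonal planes:
\begin{equation}
  \label{eq:pair}
  \mu \coloneqq \sum_{b=1}^{q} \sum_{\alpha \in U} \delta_{\alpha e_b}
  \quad\text{and}\quad
  \mu' \coloneqq \sum_{b=q+1}^{2q} \sum_{\alpha \in U} \delta_{\alpha e_b}.
\end{equation}
For $(w,r) \in \BC^{2q} \times \BR^t$,
their Fourier transforms are
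\begin{equation*}
  \hat\mu(w,r) = \sum_{b=1}^q f(w_b)
  \quad\text{and}\quad
  \hat\mu'(w,r) = \sum_{b=q+1}^{2q} f(w_b).
\end{equation*}
The two intensities are non-constant and depend on disjoint sets of variables.
They are thus different,
and the signals are inequivalent.
With full data,
neither signal is ambiguous.

\begin{lemma}[Uniqueness from the Full Intensity]
  \label{lem:full}
  Both signals in \eqref{eq:pair} have collision-free positions.
  Each is determined up to equivalence, among all $N$-sparse signals,
  by its intensity on $\BR^D$.
\end{lemma}

\begin{proof}
  By symmetry, it suffices to consider $\mu$.
  Let $\fT$ be its set of positions.
  Applying \eqref{eq:cyclo} in each plane,
  we see that a non-trivial integer relation between the positions involves at least $q$ of them.
  Since $q > 6$,
  two sums of three positions are equal only if they have the same summands up to order.
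  In particular, $\fT$ is collision-free.

  An $N$-sparse signal with the same intensity
  has a set $\fS$ of $N$ positions with $\fS - \fS = \fT - \fT$.
  After a shift, $0 \in \fS$,
  and every other point of $\fS$ has the form $T_i - T_j$ with a unique pair $i \ne j$.
  For two such points $T_i - T_j$ and $T_k - T_l$,
  the difference is some $T_u - T_v$,
  so that the multisets $\{i,l,v\}$ and $\{j,k,u\}$ coincide.
  Then $i$ or $l$ belongs to $\{j,k\}$,
  which means $i = k$ or $l = j$.
  Any two of the pairs thus share their first or their second index.
  This is only possible if all share the first or all share the second index.
  Hence $\fS = T_i - \fT$ or $\fS = \fT - T_j$.
  Passing to an equivalent signal,
  we may assume $\fS = \fT$.
  Its coefficients then satisfy $d_n \bar d_k = 1$ for all $n \ne k$,
  so they are equal and unimodular.
  \qed
\end{proof}

The two intensities coincide on a large family of subspaces.
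Let $\varepsilon \in U^{2q}$.
Let $\xi \in \BC^{2q}$ be such that
$\xi_1, \dots, \xi_q$ is an ordering of $U$
and $\xi_{q+1}, \dots, \xi_{2q}$ an ordering of $-U$.
Since $q$ is odd,
all entries of $\xi$ are distinct.
We define the complex subspace
\begin{equation*}
  V(\varepsilon, \xi)
  \coloneqq
  \bigl\{ \bigl( \varepsilon_b \, (y + \xi_b z) \bigr)_{b=1}^{2q} : y, z \in \BC \bigr\}
  \subset \BC^{2q}.
\end{equation*}
By \eqref{eq:sym} and \eqref{eq:product},
the Fourier transforms at the point with parameters $y,z$ are
$\hat\mu = f(y) f(z)$ and $\hat\mu' = f(y) \overline{f(z)}$.
Consequently,
\begin{equation}
  \label{eq:agree}
  \abs{\hat\mu} = \abs{\hat\mu'}
  \quad\text{on}\quad
  V(\varepsilon, \xi) \times \BR^t.
\end{equation}

To select many lines in general position from these subspaces,
we need that no hyperplane contains more than a fraction $\mathcal O(N^{-2})$ of them.
Let $V = V(\varepsilon,\xi)$ be the random subspace
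obtained from independent, uniformly distributed $\varepsilon$ and $\xi$.
We say that $\lambda \in \BC^{2q}$ \emph{annihilates} $V$
if $\sum_b \lambda_b w_b = 0$ for all $w \in V$, i.e.\ if
\begin{equation}
  \label{eq:annih}
  \sum_{b=1}^{2q} \lambda_b \, \varepsilon_b = 0
  \qquad\text{and}\qquad
  \sum_{b=1}^{2q} \lambda_b \, \varepsilon_b \, \xi_b = 0.
\end{equation}

\begin{lemma}[Anti-Concentration]
  \label{lem:anti}
  Let $\lambda \in \BC^{2q}$ have exactly $s \ge 1$ non-zero entries.
  The probability that $\lambda$ annihilates $V$
  is at most $36 \, q^{-4}$ if $s \le 9$,
  and at most $120 \, q^{-5}$ if $s \ge 10$.
\end{lemma}

\begin{proof}
  For $s \le 2$,
  the system \eqref{eq:annih} cannot hold because the $\xi_b$ are distinct.

  Let $3 \le s \le 9$.
  Consider random points $X_1, \dots, X_s$ on the unit circle
  such that each of them, conditioned on the preceding ones,
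  takes any given value with probability at most $\rho$.
  For non-zero $a_j \in \BC$, we claim that
  \begin{equation}
    \label{eq:circle}
    \BP(a_1 X_1 + \dots + a_s X_s = 0) \le 3 \rho^2.
  \end{equation}
  The partial sum $Z \coloneqq \sum_{j \le s-2} a_j X_j$ vanishes with probability at most $\rho$,
  and in this case the equation holds with conditional probability at most $\rho$.
  If $Z \ne 0$,
  then $a_s X_s$ has to lie on a circle around $0$ and on a circle around $-Z$.
  This leaves at most two values for $(X_{s-1}, X_s)$,
  each with conditional probability at most $\rho^2$,
  which proves \eqref{eq:circle}.
  We apply it to the first equation in \eqref{eq:annih} with $\rho = 1/q$.
  Conditioned on $\varepsilon$,
  we apply it to the second equation with $\rho = 1/(q-8) \le 2/q$,
  since at most eight entries of $\xi$ have been revealed before each step.
  The product of the two bounds is at most $3q^{-2} \cdot 12 q^{-2}$.

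  For $s \ge 10$,
  we use only the first equation and a Fourier argument in the style of Hal\'asz \cite{Hal77}.
  After renumbering, $\lambda_1, \dots, \lambda_{10} \ne 0$.
  Conditioned on the other entries of $\varepsilon$,
  the equation reads $\sum_{j \le 10} \lambda_j \varepsilon_j = a$ with a fixed $a \in \BC$.
  The additive group generated by $a$ and all $\lambda_j \alpha$, $\alpha \in U$,
  is isomorphic to some $\BZ^d$.
  Let $\phi_j$ be the characteristic function of $\lambda_j \varepsilon_j$ on the dual torus,
  equipped with the normalized Haar measure.
  Fourier inversion and H\"older's inequality give
  \begin{equation*}
    \BP\Bigl( \sum_{j=1}^{10} \lambda_j \varepsilon_j = a \Bigr)
    \le \int \prod_{j=1}^{10} \abs{\phi_j}
    \le \prod_{j=1}^{10} \Bigl( \int \abs{\phi_j}^{10} \Bigr)^{1/10}.
  \end{equation*}
  Each integral on the right is the probability that
  $\alpha_1 + \dots + \alpha_5 = \alpha_6 + \dots + \alpha_{10}$
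  for independent, uniform $\alpha_i \in U$.
  The coefficients of this relation sum to zero,
  so they all vanish by \eqref{eq:cyclo}.
  The last five roots are then a permutation of the first five,
  which has probability at most $5! \, q^{-5}$.
  \qed
\end{proof}

\begin{lemma}[Well-Spread Subspaces]
  \label{lem:spread}
  Let $K \coloneqq \lfloor t q^4 / 700 \rfloor$.
  There is a list $V_1, \dots, V_K$ of subspaces of the form $V(\varepsilon,\xi)$
  such that any $t$ of its entries span $\BC^{2q}$.
\end{lemma}

\begin{proof}
  We take independent copies of $V$
  and estimate the probability that $V_1, \dots, V_t$ have a common annihilator $\lambda \ne 0$.
  Let $L_i$ be the space of the common annihilators of $V_1, \dots, V_i$,
  so that $\BC^{2q} = L_0 \supset L_1 \supset \dots \supset L_t$.

  Suppose first that $L_t$ contains a vector with at least ten non-zero entries.
  Let $B_i$ be the event that $L_{i-1}$ contains such a vector and that $L_i = L_{i-1}$.
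  Conditioned on $V_1, \dots, V_{i-1}$,
  it has probability at most $120 \, q^{-5}$ by Lemma~\ref{lem:anti}.
  The dimension drops fewer than $2q$ times,
  so at least $t - 2q$ of the events $B_i$ occur.
  Summing over the possible index sets and using $t \ge 10q$,
  we bound the probability of this case by
  \begin{equation*}
    2^t \, (120 \, q^{-5})^{t-2q}
    \le 240^t \, q^{-5t + 10q}
    \le 240^t \, q^{-4t}.
  \end{equation*}

  In the remaining case,
  $L_t$ contains a non-zero vector supported in a set $J$ of nine indices.
  For fixed $J$,
  we argue in the same way with the spaces $L_i \cap \BC^J$,
  whose dimension drops at most eight times.
  This case has probability at most
  \begin{equation*}
    (2q)^9 \, 2^t \, (36 \, q^{-4})^{t-8}
    \le 2^9 q^{41} \, 72^t \, q^{-4t}
    \le 216^t \, q^{-4t},
  \end{equation*}
  where we have used $2^9 q^{41} \le 3^{10q} \le 3^t$ for $q \ge 17$.

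  The probability that some $t$ entries of the list fail to span is therefore at most
  \begin{equation*}
    \binom{K}{t} \cdot 2 \cdot 240^t \, q^{-4t}
    \le 2 \, \Bigl( \frac{240 \, \e K}{t q^4} \Bigr)^t
    \le 2 \cdot 0.94^{\,t}
    < 1,
  \end{equation*}
  so a list with the stated property exists.
  \qed
\end{proof}

To pass from subspaces to lines,
we use Rado's theorem \cite{Rad42}:
finitely many subspaces $E_k$ of $\BR^D$
contain linearly independent vectors $\theta_k \in E_k$
if and only if $\dim \sum_{k \in I} E_k \ge \abs{I}$ for every set $I$ of indices.

\begin{theorem}[Quadratically Many Lines]
  \label{thm:main}
  Let $q \ge 17$ be prime, $N = q^2$, and $D \ge 14q$.
  There are two signals on $\BR^D$,
  each with $N$ collision-free positions and all coefficients equal to one,
  such that
  \begin{enumerate}[(i),nosep]
  \item their intensities on $\BR^D$ are different,
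  \item each is determined up to equivalence, among all $N$-sparse signals,
    by its intensity on $\BR^D$, and
  \item their intensities agree on at least $DN^2/1000$ lines in general position.
  \end{enumerate}
\end{theorem}

\begin{proof}
  We take the signals \eqref{eq:pair}.
  Property (i) was noted after their definition,
  and Lemma~\ref{lem:full} gives collision-freeness and (ii).
  For the list in Lemma~\ref{lem:spread},
  put $E_k \coloneqq V_k \times \BR^t$.
  Since $t \ge 5D/7$, we have
  \begin{equation*}
    K \ge \lfloor D q^4 / 980 \rfloor \ge D N^2 / 1000 \ge D.
  \end{equation*}

  Let $I$ be a set of indices with $1 \le \abs{I} \le D$.
  If $\abs{I} \le t$,
  then $\sum_{k \in I} E_k$ has real dimension at least $t \ge \abs{I}$.
  If $\abs{I} > t$,
  the sum is $\BR^D$ by Lemma~\ref{lem:spread}.
  By Rado's theorem,
  for any $D$ distinct indices,
  $\det(\theta_{k_1}, \dots, \theta_{k_D})$
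  is hence a non-zero polynomial on $E_1 \times \dots \times E_K$.
  We choose $(\theta_1, \dots, \theta_K)$
  outside the zero sets of these finitely many polynomials.
  The vectors are then in general position,
  and the intensities agree on every line $\BR\theta_k \subset E_k$ by \eqref{eq:agree}.
  \qed
\end{proof}

\begin{corollary}[Order of the Phaseless R\'enyi Number]
  \label{cor:order}
  For $N \ge 289$ and $D \ge 238$,
  \begin{equation*}
    \frac{D}{16000} \, \min\Bigl\{ N, \frac{D^2}{196} \Bigr\}^2
    < R(D,N) < 2DN^2.
  \end{equation*}
  In particular,
  $R(D,N)$ has the order $DN^2$ for $N \ge 289$ and $D \ge 14 \sqrt N$.
\end{corollary}

\begin{proof}
  The upper bound follows from \eqref{eq:upper}.
  Let $q$ be the largest prime not exceeding $x \coloneqq \min\{\sqrt N, D/14\}$.
  Then $q \ge 17$,
  and $q > x/2$ by Bertrand's postulate.
  The signals of Theorem~\ref{thm:main} are $N$-sparse,
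  so that $R(D,N) > Dq^4/1000 > Dx^4/16000$.
  \qed
\end{proof}

The ratio $R(D,N)/(DN)$ thus tends to infinity
whenever $N$ and $D/N^{1/4}$ do.
With known phase,
the corresponding ratio is always less than two by Lemma~\ref{lem:cover}.

\section{Phase Retrieval in the Plane}
\label{sec:plane}

The restriction on the dimension in Corollary~\ref{cor:order} cannot be removed entirely.
Eisenbrand, Pach, Rothvo{\ss}, and Sopher \cite{EPRS08} show that,
for planar sets $A$ and $B$ with at most $n$ points each,
every subset of $A+B$ in convex position has $\mathcal O(n^{4/3})$ points.
Koiran, Portier, Tavenas, and Thomass\'e \cite{KPTT15}
use this to bound Newton polygons,
and their argument applies directly to our problem.
For the lower bound,
we adapt the regular polygons that are the standard extremal example for R\'enyi's theorem.

\begin{proposition}[Bounds in 2D]
  \label{prop:plane}
  There is an absolute constant $C$ with $R(2,N) \le C N^{4/3}$.
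  For odd $N \ge 3$,
  we have $R(2,N) > 2N$.
\end{proposition}

\begin{proof}
  Let two different intensities of $N$-sparse signals agree on $K \ge 2$ lines,
  and let $\sigma \ne 0$ be the difference of the autocorrelations.
  For the direction $\theta$ of each line, $\sigma^\theta = 0$,
  so the maximum of $\ip{\theta}{\cdot}$ on the support of $\sigma$ is attained at least twice.
  The convex hull of the support is therefore a polygon
  with at least $K$ edges and as many vertices.
  These lie in $A + (-A)$,
  where $A$ consists of the at most $2N$ positions of both signals.
  Hence $K = \mathcal O(N^{4/3})$.

  For the lower bound,
  we use \S~\ref{sec:polygons} with $q = N$
  and the two rotated polygons with Fourier transforms $f(\e^{\pm\I\varphi} w)$.
  By \eqref{eq:sym},
  $\abs{f}$ is invariant under conjugation
  and under multiplication by $2N$th roots of unity.
  For $\psi = k\pi/(2N)$, $k = 0, \dots, 2N-1$, and $s \in \BR$,
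  we obtain
  \begin{equation*}
    \abs{f(s \, \e^{\I(\psi - \varphi)})}
    = \abs{f(s \, \e^{\I(\varphi - \psi)})}
    = \abs{f(s \, \e^{\I(\psi + \varphi)})}.
  \end{equation*}
  The intensities thus agree on $2N$ lines.
  For all but finitely many $\varphi \in [0,2\pi)$,
  the two autocorrelations have different supports.
  \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For signals with distinct moduli and collision-free projections,
the number $2D-1$ in \cite{BR23} is the exact threshold for prescribed lines.
For arbitrary $N$-sparse signals and arbitrary lines in general position,
the threshold for recovering the intensity has the order $DN^2$
once $N \ge 289$ and $D \ge 14\sqrt N$.
In this range,
the quadratic dependence on $N$ belongs to the problem itself
and cannot be avoided by any reconstruction method.

Both lower bounds are worst-case statements.
The first does not cover lines that depend on the signal,
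the second does not cover generic lines,
and neither decides how many samples are needed on each line.
We have not determined the order of $R(D,N)$ in any fixed dimension.
In the plane it lies between $N$ and $N^{4/3}$,
and for $D=3$ we do not know whether it is subquadratic.
Finally,
our construction relies on equal coefficients.
It remains open whether collision-free signals with distinct moduli
can require quadratically many lines as well.

\end{document}
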